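\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\Var}{\mathop{\mathbf{Var}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\ketbra}[2]{\lvert #1\rangle\langle #2\rvert}

\begin{document}

\title{The Sample Complexity of Simultaneously Estimating\\ Arbitrary Spectral Functionals of a Quantum State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
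We study the estimation of $\tr(\cO f(\rho))$ from samples of a quantum state $\rho$ of arbitrary dimension, where $\cO$ is a known observable. Chen, Wang, Yu, and Zhang showed that $O(k\log(k)/\eps^2)$ samples suffice for the monomials $f(x)=x,\dots,x^k$ together. We determine the sample complexity for \emph{every} $f$ such that $f(x)/x$ is continuous on $[0,1]$. Up to polylogarithmic factors and a constant rescaling of the error, it equals $D^2+W^2$, where $D$ is the bounded approximate degree of $f(x)/x$ and $W$ is an inverse modulus of continuity of $f$. One measurement, independent of $f$, attains this bound, so $m$ functionals cost only a factor $O(\log m)$ more. For an infinite-dimensional Lipschitz class, the same measurement has no overhead at all. As applications, all real powers $2\le\alpha\le k$ together cost $\Theta(k/\eps^2)$ samples, and $\tr(\cO\rho g(\rho))$ costs $\widetilde\Theta(k^4)+\Theta(k^2/\eps^2)$ samples for the hardest degree-$k$ polynomial $g$ bounded on $[0,1]$.
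\end{abstract}

\section{Introduction}

Many quantities in quantum information have the form $\tr(\cO f(\rho))$ for an observable $\cO$, a state $\rho$, and a real function $f$. Powers of $\rho$ give Tsallis entropies and the expectation values used in virtual cooling~\cite{CCL19}, while other choices of $f$ act as filters on the spectrum of $\rho$. This paper asks how many samples of $\rho$ are needed to estimate all of
\begin{equation}\label{eq:task}
\tr(\cO f_1(\rho)),\ \tr(\cO f_2(\rho)),\ \dots,\ \tr(\cO f_m(\rho))
\end{equation}
to within additive error $\eps\|\cO\|$, with probability at least $2/3$, whatever the dimension of $\rho$.

Chen, Wang, Yu, and Zhang~\cite{CWYZ25} treated the monomials $x,\dots,x^k$. They proved that $O(k\log(k)/\eps^2)$ samples suffice and that $\Omega(k/\eps^2)$ are necessary. By linearity, a polynomial $f$ of degree $k$ then costs $O(k\|f\|_1^2/\eps^2)$ samples, where $\|f\|_1$ is the $\ell_1$-norm of its coefficients. This norm can be exponential in $k$ even for a bounded polynomial, so the bound can be far from the true cost.

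We replace it by a bound that is nearly optimal for each function individually, while keeping a single measurement for all of them.

\subsection{Main results}

Call $f\colon[0,1]\to\mathbb R$ \emph{admissible} if $f(x)=xg(x)$, where $g$ is continuous on $[0,1]$ and $\max|g|=1$. The last condition is a normalization: the supremum of $|\tr(\cO f(\rho))|$ over all states and all $\|\cO\|\le1$ lies between $\frac12\max|g|$ and $\max|g|$. Throughout, $u(x)=\sqrt{1-x}$, and $c,C>0$ and all hidden constants are universal.

\begin{definition}\label{def:gamma}
Let $f(x)=xg(x)$ be admissible and let $0<\eps<1$.
\begin{itemize}
\item $D_\eps(f)$ is the least degree of a real polynomial $p$ with $|p-g|\le\eps$ on $[0,1]$ and $|p|\le2$ on $[-1,1]$.
\item $W_\eps(f)$ is the least $W\ge1/\eps$ such that $|f(x)-f(y)|\le\eps$ whenever $|u(x)-u(y)|\le1/W$.
\end{itemize}
We write $\Gamma_\eps(f)=D_\eps(f)^2+W_\eps(f)^2$.
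\end{definition}

\begin{theorem}[Simultaneous estimator]\label{thm:main}
For any known observable $\cO$ and any admissible $f_1,\dots,f_m$, the values in \eqref{eq:task} can be simultaneously estimated to within $\eps\|\cO\|$ from
\[
O\Bigl(\log(2m)\cdot\max_{1\le i\le m}\Gamma_{c\eps}(f_i)\Bigr)
\]
samples of $\rho$.

In more detail, there is a measurement $\mathsf M_n$ on $n$ samples, depending only on $\cO$ and $n$, with the following property. For every admissible $f$ with $n\ge C\,\Gamma_\eps(f)$, its outcome determines an estimate $\widehat f$ with $\E|\widehat f-\tr(\cO f(\rho))|\le C\eps\|\cO\|$.
\end{theorem}

No function is much easier than this bound suggests.

\begin{theorem}[Lower bound for every function]\label{thm:lower}
Let $f$ be admissible and let $0<\eps\le c$. Suppose that, in every dimension and for every $\|\cO\|\le1$, some estimator using $n$ samples estimates $\tr(\cO f(\rho))$ to within $\eps$ with probability at least $2/3$. Then
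\[
n=\Omega\left(W_{C\eps}(f)^2+\frac{D_{C\eps}(f)^2}{\log^9(2+D_{C\eps}(f))}\right).
\]
\end{theorem}

For a large class of functions the factor $\log(2m)$ can be dropped, even if $m$ is infinite. Define
\[
\|g\|_*=\max\left\{|g(1)|,\ \sup_{0\le x<y\le1}\frac{|g(x)-g(y)|}{|u(x)-u(y)|}\right\}.
\]

\begin{theorem}[Uniform estimator]\label{thm:uniform}
For $n\ge2$, the outcome of $\mathsf M_n$ determines a linear functional $\widehat\nu$ such that
\[
\E\Bigl[\,\sup_{\|g\|_*\le1}\bigl|\widehat\nu(g)-\tr(\cO\rho g(\rho))\bigr|\Bigr]\le\frac{4\|\cO\|}{\sqrt n}.
\]
\end{theorem}

We single out two consequences.

\begin{corollary}\label{cor:apps}
Let $\|\cO\|=1$, let $k$ be a sufficiently large integer, and let $0<\eps\le c$.
\begin{enumerate}
\item Estimating $\tr(\cO\rho^\alpha)$ to within $\eps$ for all real $\alpha\in\{1\}\cup[2,k]$ simultaneously has sample complexity $\Theta(k/\eps^2)$.
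\item In the worst case over $\cO$ and over degree-$k$ polynomials $g$ with $|g|\le1$ on $[0,1]$, estimating $\tr(\cO\rho g(\rho))$ to within $\eps$ has sample complexity between
\[
\Omega\bigl(k^4/\log^9k+k^2/\eps^2\bigr)\quad\text{and}\quad O\bigl(k^4\log^2k+k^2/\eps^2\bigr).
\]
If $|g|\le1$ on all of $[-1,1]$, the worst-case complexity is $\Theta(k^2/\eps^2)$.
\end{enumerate}
\end{corollary}

\subsection{Related work}

Table~\ref{tab:cmp} compares our bounds with earlier ones. The notation $\widetilde O$, $\widetilde\Theta$ hides polylogarithmic factors.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Quantities & Prior work & This work\\
\midrule
$\tr(\cO\rho^\alpha)$, all $2\le\alpha\le k$ & $O(k\log(k)/\eps^2)$, integer $\alpha$ \cite{CWYZ25} & $\Theta(k/\eps^2)$, real $\alpha$\\
$\tr(\cO\rho g(\rho))$, all $\|g\|_*\le1$ & / & $O(1/\eps^2)$\\
$\tr(\cO\rho g(\rho))$, $\deg g=k$ & $2^{O(k)}/\eps^2$ \cite{CWYZ25} & $\widetilde\Theta(k^4)+\Theta(k^2/\eps^2)$\\
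General $f$ & $\widetilde O(\mathrm{degree}^2/\eps^2)$, $\cO=I$ \cite{KTH26} & $\widetilde\Theta(D^2+W^2)$\\
\bottomrule
\end{tabular}
\caption{Dimension-free sample complexity for $\|\cO\|=1$. In the third row, $|g|\le1$ on $[0,1]$. The last entry is meant in the sense of Theorems~\ref{thm:main} and~\ref{thm:lower}.}
\label{tab:cmp}
\end{table}

\paragraph{Powers of a state.} The closest work is \cite{CWYZ25}. Our measurement refines theirs, and Lemma~\ref{lem:commute} is their commutativity argument applied to all permutations. Shi et al.~\cite{SJW25} gave efficient circuits with the same sample complexity. For $\cO=I$ and a single fixed non-integer $\alpha>1$, the upper bound $\widetilde O(\eps^{-2}+\eps^{-2/(\alpha-1)})$ of \cite{CLW25} is nearly tight~\cite{Wan26b}. For a single large $\alpha$, Wang~\cite{Wan26a} obtained mean squared error $O(\alpha/n+n^{-2/3+o(1)})$. Simultaneous estimation of non-integer powers is Question~3 in the discussion of \cite{CWYZ25}.

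\paragraph{General upper bounds.} Density matrix exponentiation~\cite{LMR14} can be combined with singular value transformation~\cite{GSLW19} to handle general functions; see \cite{KTH26} for a recent version. This approach pays a squared degree for each of about $1/\eps^2$ repetitions. In $\Gamma_\eps(f)$, the approximation cost and the statistical cost are added instead. Variance bounds for unbiased estimators of $\tr(p(\rho))$ in terms of derivatives of $p$ were derived in \cite{CGW26,BST26} from the quantum Hoeffding decomposition~\cite{GB10}. Lemma~\ref{lem:var} is the same argument with an observable inserted.

\paragraph{General lower bounds.} Nearly quadratic lower bounds in the dimension were proved in \cite{FOW26,Wan26b}. Wang's master theorem~\cite{Wan26b} gives a sufficient condition for $\tr(\phi(d\rho))/d$ to be hard to estimate in large dimension $d$, under a concentration hypothesis on $\phi$. We use his Haar-random moment encoding and hybrid argument, together with a change of measure due to Wu and Yang~\cite{WY16}. We need no concentration hypothesis, and we turn the argument into a converse for every function. Approximate degree also governs the query complexity of functions of sparse matrices~\cite{MS24}, which is a different input model.

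\subsection{Organization of this paper}

Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:est} constructs the measurement and proves Theorem~\ref{thm:uniform}. Theorems~\ref{thm:main} and~\ref{thm:lower} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:apps} derives Corollary~\ref{cor:apps}, and Section~\ref{sec:disc} lists what remains open.

\section{Technical Overview}\label{sec:overview}

\subsection{The simultaneous estimators}

The measurement $\mathsf M_n$ jointly measures all symmetrized products of a permutation with one copy of $\cO$. We read two kinds of estimators from it.

The first uses the average $X$ of the swaps between the first sample and the others, a normalized Jucys--Murphy element. That $X$ acts like $\rho$ on the first sample is the idea behind density matrix exponentiation~\cite{LMR14}, and the spectral measure of $X$ is a classical object in representation theory~\cite{Bia98}. We estimate $\tr(\cO\rho g(\rho))$ by symmetrizing $\cO g(X)$. The key point is that the outcome of $\mathsf M_n$, an eigenvalue of $X$, and an eigenvalue of $\rho$ have a nonnegative joint distribution, although the operators involved do not all commute. We can therefore let $g$ depend on the outcome, and no union bound is needed.

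The error of this estimator is governed by the derivative of $g$, which near $0$ may be much larger than the derivative of $f$. The second estimator is the unbiased one of \cite{CWYZ25}. We bound its variance through derivatives of $f$, but without the favorable weight $\sqrt{1-x}$ near $1$. The splitting $f=xf+(1-x)f$ gives each estimator the part it handles well.

\subsection{Lower bounds}

The bound in terms of $W$ follows from two-point tests. For the bound in terms of $D$, we construct a polynomial from an arbitrary estimator. Suppose that one eigenvector of $\rho$ is hidden at random inside a flat block with eigenvalue $x$. Then the mean of an $N$-sample estimator, as a function of the hidden eigenvalue, is bounded on a complex disc of radius about $1/\sqrt N$ around $x$. If the estimator is accurate, $g$ must be close to a polynomial of degree $O(\log N)$ on each interval of that length in $[0,1/8]$. Gluing these polynomials gives a bounded approximation of degree $O(\sqrt N\log^4N)$.

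\section{Simultaneous Estimators}\label{sec:est}

From now on we assume $\|\cO\|\le1$, which loses nothing by scaling. Write $\sigma=\rho^{\otimes n}$, and let $A_{(i)}$ denote an operator $A$ acting on the $i$-th sample. For $\pi\in\mathfrak S_n$, let $U_\pi$ be the permutation operator, so that $U_\pi A_{(i)}U_\pi^\dagger=A_{(\pi(i))}$. The symmetrization map is $\Phi(A)=\frac1{n!}\sum_\pi U_\pi AU_\pi^\dagger$.

\subsection{The measurement}

Let $\cA_n$ be the real span of the operators $\Phi(U_\pi\cO_{(i)})$ for $\pi\in\mathfrak S_n$ and $1\le i\le n$.

\begin{lemma}[Following \cite{CWYZ25}]\label{lem:commute}
The elements of $\cA_n$ are Hermitian and commute with each other.
\end{lemma}

\begin{proof}
We have $(U_\pi\cO_{(i)}\cO_{(j)})^\dagger=U_{\pi^{-1}}\cO_{(\pi(i))}\cO_{(\pi(j))}$. There is a permutation $\tau$ with $\tau\pi\tau^{-1}=\pi^{-1}$ that maps the multiset $\{i,j\}$ to $\{\pi(i),\pi(j)\}$. Indeed, if $j=\pi^s(i)$, reflect their common cycle by $\pi^t(i)\mapsto\pi^{s+1-t}(i)$. Otherwise, use $\pi^t(i)\mapsto\pi^{1-t}(i)$ and $\pi^t(j)\mapsto\pi^{1-t}(j)$. Reflect the remaining cycles arbitrarily. Conjugating by $U_\tau$ shows that $\Phi(U_\pi\cO_{(i)}\cO_{(j)})$ is Hermitian. The reflection for $j=i$ also shows that $\Phi(U_\pi\cO_{(i)})$ is Hermitian.

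Since $\Phi(A)\Phi(B)=\Phi(A\Phi(B))$, a product of two elements of $\cA_n$ is a real combination of the operators $\Phi(U_\pi\cO_{(i)}\cO_{(j)})$. It is therefore Hermitian, so its two Hermitian factors commute.
\end{proof}

\begin{definition}
The measurement $\mathsf M_n=\{R_a\}_a$ consists of the projectors onto the joint eigenspaces of $\cA_n$. For $Q\in\cA_n$, the random variable $\widehat Q$ is the eigenvalue of $Q$ on the eigenspace observed when $\sigma$ is measured.
\end{definition}

Each $R_a$ commutes with all $U_\pi$. Also $\E[\widehat Q]=\tr(Q\sigma)$ and $\E[\widehat Q^2]=\tr(Q^2\sigma)$.

\subsection{An estimator for Lipschitz functions}

Let $n\ge2$, and consider the spectral decompositions
\[
X=\frac1{n-1}\sum_{j=2}^nU_{(1\,j)}=\sum_xxP_x,\qquad Y=\rho_{(1)}=\sum_yy\,\Pi_y.
\]
Both operators commute with $\sigma$, and $\|X\|\le1$. Extend any $g\colon[0,1]\to\mathbb R$ by $g(x)=g(0)$ for $x<0$. If $\|g\|_*\le1$, then $|g(x)-g(y)|\le|u(x)-u(y)|$ on all of $[-1,1]$. As $g(X)$ is a real polynomial in $X$,
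\[
J_g=\Phi\bigl(\cO_{(1)}\,g(X)\bigr)
\]
belongs to $\cA_n$. We set $\widehat\nu(g)=\widehat{J_g}$.

\begin{lemma}\label{lem:coupling}
For each outcome $a$, choose any $g_a$ with $\|g_a\|_*\le1$, and put $\Delta_a=g_a(X)-g_a(Y)$. Then, in the Frobenius norm,
\[
\sum_a\bigl\|\Delta_a\sigma^{1/2}R_a\bigr\|_{\mathrm F}^2\le\frac2{n-1}.
\]
\end{lemma}

\begin{proof}
The positive semidefinite operator $\tau_a=\sigma^{1/2}R_a\sigma^{1/2}$ commutes with all permutations, and hence with each $P_x$. Therefore $\tr(\tau_aP_x\Pi_y)=\tr(\tau_a\Pi_yP_x)\ge0$. Expanding the square gives
\[
\bigl\|\Delta_a\sigma^{1/2}R_a\bigr\|_{\mathrm F}^2=\tr(\tau_a\Delta_a^2)=\sum_{x,y}(g_a(x)-g_a(y))^2\tr(\tau_aP_x\Pi_y).
\]
Since $\sum_a\tau_a=\sigma$, the sum over $a$ is at most
\begin{equation}\label{eq:transport}
\sum_{x,y}(u(x)-u(y))^2\tr(\sigma P_x\Pi_y).
\end{equation}
Let $w_y=\tr(\sigma\Pi_y)$. For distinct $j,l\ge2$, the cyclic-shift identity gives $\tr(\sigma U_{(1\,j)}\Pi_y)=yw_y$ and $\tr(\sigma U_{(1\,j)}U_{(1\,l)}\Pi_y)=y^2w_y$. Hence
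\[
\sum_x(x-y)^2\tr(\sigma P_x\Pi_y)=\tr\bigl(\sigma(X-y)^2\Pi_y\bigr)=w_y\,\frac{1-y^2}{n-1}.
\]
For $y=1$, all the weight is thus at $x=1$ and contributes nothing to \eqref{eq:transport}. For $y<1$, we have $(u(x)-u(y))^2\le(x-y)^2/(1-y)$. So \eqref{eq:transport} is at most $\sum_yw_y(1+y)/(n-1)\le2/(n-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Write $\nu(g)=\tr(\cO\rho g(\rho))$ and $\Lambda_g=\Phi(\cO_{(1)}g(Y))-\nu(g)I$. The unit ball of $\|\cdot\|_*$ is symmetric and compact in the uniform norm. So for each outcome $a$, some $g_a$ in the ball attains the supremum with $\widehat\nu(g_a)-\nu(g_a)\ge0$. Since $\sigma R_a$ is permutation-invariant, the expected supremum equals
\[
\sum_a\tr\bigl(R_a(J_{g_a}-\nu(g_a)I)\sigma\bigr)=\sum_a\tr(R_a\cO_{(1)}\Delta_a\sigma)+\sum_a\tr(R_a\Lambda_{g_a}\sigma).
\]

In the first sum, $\Delta_a$ commutes with $\sigma$, so the $a$-th term is $\tr(R_a\cO_{(1)}\sigma^{1/2}\cdot\Delta_a\sigma^{1/2}R_a)$. Moreover $\sum_a\|R_a\cO_{(1)}\sigma^{1/2}\|_{\mathrm F}^2=\tr(\cO^2\rho)\le1$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:coupling}, the first sum has modulus at most $\sqrt{2/(n-1)}\le2/\sqrt n$.

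For the second sum, first fix a function $\chi$ with $|\chi|\le1$. Then $\Lambda_\chi=\frac1n\sum_i(A_{(i)}-\tr(A\rho)I)$, where $A=\cO\chi(\rho)$ has norm at most $1$. The cross terms in $\tr(\Lambda_\chi^\dagger\Lambda_\chi\sigma)$ vanish, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:linear}
\sum_a|\tr(R_a\Lambda_\chi\sigma)|\le\tr(\Lambda_\chi^\dagger\Lambda_\chi\sigma)^{1/2}\le1/\sqrt n.
\end{equation}
Let $\chi_t$ be the indicator of $\{x:u(x)>t\}$. Each $g_a$ can be written as $g_a(1)+\int_0^1b_a(t)\chi_t\,dt$ with $|b_a|\le1$. Apply \eqref{eq:linear} to the constant $1$ and to each $\chi_t$, and integrate over $t$. This bounds the second sum by $2/\sqrt n$.
\end{proof}

\subsection{An estimator for smooth functions}

Let $s_j$ be the cyclic shift of the first $j$ samples. For a real polynomial $h(x)=\sum_{j=1}^nc_jx^j$, the estimator of \cite{CWYZ25} is
\[
Q_h=\sum_{j=1}^nc_j\,\Phi(U_{s_j}\cO_{(1)})\in\cA_n.
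\]
It satisfies $\tr(Q_h\omega^{\otimes n})=\tr(\cO h(\omega))$ for every state $\omega$.

\begin{lemma}[Cf.\ \cite{GB10,CGW26,BST26}]\label{lem:var}
If $|h^{(r)}|\le M_r$ on $[0,1]$ for $1\le r\le n$, then
\[
\Var[\widehat{Q_h}]\le\sum_{r=1}^n\frac{M_r^2}{r!}\Bigl(\frac en\Bigr)^r.
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $\rho$ is invertible. Work in its eigenbasis, with eigenvalues $\lambda_i$. Using divided differences of $h$, define an operator on $r$ samples by
\[
T_r=\sum_{i_0,\dots,i_r}\cO_{i_ri_0}\,h[\lambda_{i_0},\dots,\lambda_{i_r}]\,\ketbra{i_1,\dots,i_r}{i_0,\dots,i_{r-1}}.
\]
Expanding the powers of $\rho+Z$ shows that $\tr(\cO h(\rho+Z))=\tr(\cO h(\rho))+\sum_{r\ge1}\tr(T_rZ^{\otimes r})$. With the centering map $\mathcal C(A)=A-\tr(A\rho)I$, it follows that
\begin{equation}\label{eq:hoeffding}
Q_h-\tr(\cO h(\rho))I=\sum_{r=1}^n\Phi\bigl(\mathcal C^{\otimes r}(T_r)\otimes I^{\otimes(n-r)}\bigr).
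\end{equation}
Indeed, both sides are permutation-invariant and have the same trace against every $\omega^{\otimes n}$ (take $Z=\omega-\rho$), and such tensor powers span the permutation-invariant operators.

On $r$ samples, use the inner product $\langle A,B\rangle_\rho=\tr(A^\dagger B\rho^{\otimes r})$. Then $\mathcal C^{\otimes r}$ is an orthogonal projection, and permuting the samples is an isometry. Moreover, operators that are centered on their supports are orthogonal when the supports differ. The $r$-th term of \eqref{eq:hoeffding} is an average of $\binom nr$ such operators with distinct supports, each of norm at most $\|T_r\|_\rho$. Hence
\[
\Var[\widehat{Q_h}]\le\sum_{r=1}^n\binom nr^{-1}\|T_r\|_\rho^2.
\]
A divided difference of order $r$ is at most $M_r/r!$ in modulus, so
\[
\|T_r\|_\rho^2\le\frac{M_r^2}{r!^2}\sum_{i_0,\dots,i_r}|\cO_{i_ri_0}|^2\lambda_{i_0}\cdots\lambda_{i_{r-1}}\le\frac{M_r^2}{r!^2}.
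\]
Finally, $r!\binom nr\ge(n!)^{r/n}\ge(n/e)^r$.
\end{proof}

We will use repeatedly that if $|h_1(x)-h_2(x)|\le\eta x$ on $[0,1]$, then $\tr(\cO h_1(\rho))$ and $\tr(\cO h_2(\rho))$ differ by at most $\eta$.

\begin{proposition}\label{prop:smooth}
Let $h\colon[0,1]\to\mathbb R$ be smooth, with $h(0)=0$ and $|h^{(r)}|\le MB^{r-1}$ for all $r\ge1$, where $B\ge1$. If $n\ge50B^2$, then some $Q\in\cA_n$, independent of $\rho$, satisfies $\E|\widehat Q-\tr(\cO h(\rho))|\le5M/\sqrt n$.
\end{proposition}

\begin{proof}
Let $h_n$ be the Taylor polynomial of $h$ of degree $n$ at $0$, and take $Q=Q_{h_n}$. For $1\le r\le n$, Taylor's theorem and the bound $B^s/s!\le2^{-s}e^{2B}$ give, on $[0,1]$,
\[
|h_n^{(r)}-h^{(r)}|\le\frac{MB^n}{(n+1-r)!}\le M(2B)^{r-1}\,2^{-n}e^{2B}\le\frac{M(2B)^{r-1}}{\sqrt n}.
\]
The case $r=1$ bounds the bias by $M/\sqrt n$. Lemma~\ref{lem:var} with $M_r=2M(2B)^{r-1}$ bounds the variance by $\frac{4eM^2}{n}\sum_{r\ge0}(4eB^2/n)^r\le16M^2/n$.
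\end{proof}

\section{Sample Complexity Upper Bounds}\label{sec:upper}

\subsection{Smoothing an arbitrary function}

We need two classical inequalities of Bernstein.

\begin{fact}[See \cite{DL93}]\label{fact:bernstein}
Let $q$ be a polynomial of degree at most $k$ with $|q|\le1$ on $[-1,1]$. Then $|q'(x)|\le k/\sqrt{1-x^2}$ on $(-1,1)$, and $|q(z)|\le e^{k|\operatorname{Im}\arccos z|}$ for $z\in\mathbb C$. In particular, $|q(\pm(1+a))|\le\min\{e^{k\sqrt{2a}},(2+2a)^k\}$ for $a\ge0$.
\end{fact}

Fix an admissible $f(x)=xg(x)$, and write $D=D_\eps(f)$, $W=W_\eps(f)$ and $B=4(D+1)+W$. Note that $\eps B\ge\eps W\ge1$. Splitting an interval into steps of $u$-length at most $1/W$ gives
\begin{equation}\label{eq:chain}
|f(x)-f(y)|\le\eps+\eps W|u(x)-u(y)|\qquad(x,y\in[0,1]).
\end{equation}

\begin{lemma}\label{lem:smoothing}
There is a smooth $h\colon[0,1]\to\mathbb R$ with $|h(x)-(1-x)f(x)|\le C\eps x$ and $|h^{(r)}(x)|\le C\eps B\,(4B)^{r-1}$ for all $x\in[0,1]$ and $r\ge1$.
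\end{lemma}

\begin{proof}
Let $p$ be the polynomial in the definition of $D$, and put $q(x)=(1-x)p(x)$. Define
\[
G(x)=\begin{cases}(1-x)g(x),&0\le x\le1,\\ q(x),&-1\le x<0,\\ 0,&|x|>1,\end{cases}\qquad\qquad F(x)=xG(x).
\]
Then $|G|\le4$. For $0\le x<y\le1$, we have $(1-y)|u(x)-u(y)|\le y-x$, so \eqref{eq:chain} gives
\[
|F(x)-F(y)|\le(y-x)|f(x)|+(1-y)|f(x)-f(y)|\le\eps+2\eps W(y-x).
\]
Since $F=0$ on $[1,\infty)$ and $|F(y)|\le4|y|$ for $y\le0$, we conclude that
\begin{equation}\label{eq:F}
|F(x)-F(y)|\le\eps+4\eps W|x-y|\qquad(x\in[0,1],\ y\in\mathbb R).
\end{equation}

Fix a smooth probability density $\kappa$ on $\mathbb R$ supported in $[1,2]$, and set
\[
\varphi(t)=\int\kappa(\omega)\frac{\sin\omega t}{\pi t}\,d\omega,\qquad\zeta(t)=t\varphi(t),\qquad\varphi_B(t)=B\varphi(Bt).
\]
The Fourier transform of $\varphi$ is smooth, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Thus $\int\varphi=1$, and three integrations by parts in the inversion formula give
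\begin{equation}\label{eq:kernel}
|\varphi^{(r)}(t)|+|\zeta^{(r)}(t)|\le C\,4^r(1+|t|)^{-3}\qquad(r\ge0).
\end{equation}
We take $h(x)=x\cdot(G*\varphi_B)(x)$.

\emph{Derivatives.} Writing $x=(x-t)+t$ gives $h(x)=(F*\varphi_B)(x)+\int G(x-t)\zeta(Bt)\,dt$. For $r\ge1$ we have $\int\varphi^{(r)}=0$, and therefore
\[
h^{(r)}(x)=B^r\!\int\bigl(F(x-t/B)-F(x)\bigr)\varphi^{(r)}(t)\,dt+B^{r-1}\!\int G(x-t/B)\,\zeta^{(r)}(t)\,dt.
\]
By \eqref{eq:F} and \eqref{eq:kernel}, this is $O(4^r(\eps B^r+B^{r-1}))=O(\eps B(4B)^{r-1})$ on $[0,1]$.

\emph{Approximation.} It remains to show that $|G*\varphi_B-G|=O(\eps)$ on $[0,1]$. Let $x\in[1/2,1]$. The identity $x(G(x)-G(y))=F(x)-F(y)+(y-x)G(y)$ and \eqref{eq:F} give $|G(x)-G(y)|=O(\eps+\eps W|x-y|)$ for all real $y$. Integrating against $|\varphi_B(x-y)|$ proves the claim for such $x$.

Now let $x\in[0,1/2]$. We have $|G-q|\le\eps$ on $[-3/4,3/4]$, and $\int_{|t|\ge1/4}|\varphi_B|=O(1/B)$. Hence $(G*\varphi_B)(x)$ is within $O(\eps)$ of an average, over $\xi\in[B,2B]$, of
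\[
\int_{-3/4}^{3/4}q(y)\frac{\sin\xi(y-x)}{\pi(y-x)}\,dy=\frac1\pi\operatorname{Im}\ \mathrm{p.v.}\!\int_{-3/4}^{3/4}\frac{q(y)e^{i\xi(y-x)}}{y-x}\,dy.
\]
Move the contour to the two vertical rays $z=\pm3/4+is$, $s\ge0$. The pole at $x$ contributes $q(x)$. On the rays, $|1-z^2|\ge7/16$, so $|\operatorname{Im}\arccos z|\le2s$, and Fact~\ref{fact:bernstein} gives $|q(z)|\le4e^{2(D+1)s}$. The integrand is then at most $16e^{-Bs/2}$ in modulus, so the rays contribute $O(1/B)=O(\eps)$. As $|q(x)-G(x)|\le\eps$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We split
\[
\tr(\cO f(\rho))=\tr(\cO\rho f(\rho))+\tr(\cO(I-\rho)f(\rho)).
\]
For the first term, let $\tilde f(x)=\min_{y\in[0,1]}\{f(y)+\eps W|u(x)-u(y)|\}$. Then $|\tilde f|\le1$ and $\|\tilde f\|_*\le\eps W$, and $|\tilde f-f|\le\eps$ by \eqref{eq:chain}. By Theorem~\ref{thm:uniform}, $\widehat\nu(\tilde f)$ estimates the first term with expected error at most $\eps+4\eps W/\sqrt n$.

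For the second term, apply Proposition~\ref{prop:smooth} to the function $h$ of Lemma~\ref{lem:smoothing}. If $n\ge800B^2$, we obtain $Q\in\cA_n$ with expected error $O(\eps+\eps B/\sqrt n)$.

Both estimates are functions of the outcome of $\mathsf M_n$, and $B^2=O(\Gamma_\eps(f))$. So $\widehat f=\widehat\nu(\tilde f)+\widehat Q$ has expected error $O(\eps)$ once $n\ge C\,\Gamma_\eps(f)$. This proves the second statement.

For the first statement, replace $\eps$ by $c\eps$ and take $n=\lceil C\max_i\Gamma_{c\eps}(f_i)\rceil$. By Markov's inequality, each $\widehat{f_i}$ has error at most $\eps$ with probability at least $2/3$. Perform $\mathsf M_n$ on $O(\log(2m))$ independent batches, and output the median for each $i$. Each median fails with probability at most $1/(3m)$, and a union bound finishes the proof.
\end{proof}

\section{Sample Complexity Lower Bounds}\label{sec:lower}

In this section $f(x)=xg(x)$, $\eps$ and $n$ are as in Theorem~\ref{thm:lower}. We use the following standard results.

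\begin{fact}\label{fact:tools}\leavevmode
\begin{enumerate}
\item \textup{(State discrimination; see \cite{CWYZ25}.)} Distinguishing two states with probability $2/3$ takes $\Omega(1/(1-\mathrm F))$ samples, where $\mathrm F$ is their fidelity.
\item \textup{(Duality; see \cite{WY16}.)} Let $g$ be continuous on a compact interval, at uniform distance $E$ from the polynomials of degree at most $K$. There are probability measures $\mu_0,\mu_1$ on the interval with the same first $K$ moments and $\int g\,d\mu_1-\int g\,d\mu_0=2E$.
\item \textup{(Jackson; see \cite{DL93}.)} An even continuous $2\pi$-periodic function with modulus of continuity $\omega$ is within $O(\omega(1/k))$ of a cosine polynomial of degree at most $k$.
\item \textup{(Step polynomials \cite{GSLW19}.)} For $0<\delta\le1$ and $0<\eta<1/2$, there is a polynomial $s$ of degree $O(\log(1/\eta)/\delta)$ with $0\le s\le1$ on $[-2,2]$ and $|s(x)-\mathbf 1_{x>0}|\le\eta$ for $\delta\le|x|\le2$.
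\end{enumerate}
\end{fact}

\subsection{Hiding one eigenvalue}

The next lemma is a coefficient form of the Haar-random moment encoding of \cite{Wan26b}.

\begin{lemma}\label{lem:hide}
Let $\rho_0=xI_V\oplus w\ketbra ee\oplus\rho'$ be a state with $x\dim V\ge1/4$ and $w\ge1/4$. For a Haar-random unit vector $v\in V$, put $Z_v=\ketbra vv-\ketbra ee$. Let $A$ be an operator on $N$ samples with $\|A\|\le1$. Then the polynomial
\[
\psi(z)=\E_v\tr\bigl(A\,(\rho_0+(z-x)Z_v)^{\otimes N}\bigr)=\sum_{r=0}^Nc_r(z-x)^r
\]
has $|c_r|\le2(2\sqrt N)^r$ for all $r$.
\end{lemma}

\begin{proof}
We have $c_r=\tr(AH_r)$, where $H_r=\E_v\sum_{|S|=r}Z_v^{\otimes S}\otimes\rho_0^{\otimes S^c}$. Restrict to the support of $\rho_0$. By the Cauchy--Schwarz inequality, the trace norm satisfies $\|H_r\|_1^2\le\tr(H_r(\rho_0^{-1})^{\otimes N}H_r)$. Since $\tr Z_v=0$, pairs of different sets $S$ contribute nothing. With $v'$ an independent copy of $v$, we get
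\[
\|H_r\|_1^2\le\binom Nr\E_{v,v'}\Bigl(\frac{|\langle v|v'\rangle|^2}x+\frac1w\Bigr)^r\le\binom Nr4^r\sum_{j=0}^r\binom rj j!\le e\,(4N)^r.
\]
Here we used $\E|\langle v|v'\rangle|^{2j}=\binom{\dim V+j-1}{j}^{-1}\le j!/(\dim V)^j$.
\end{proof}

\subsection{The modulus of continuity}

\begin{proposition}\label{prop:W}
We have $n=\Omega(W_{2\eps}(f)^2)$. In particular, $n=\Omega(1/\eps^2)$.
\end{proposition}

\begin{proof}
Choose $y\in(0,1]$ with $|g(y)|\ge1/2$, and let $d=\lfloor1/y\rfloor$, so that $dy\ge1/2$. With $\ket{\theta_\pm}=\sqrt{1/2\pm4\eps}\,\ket0+\sqrt{1/2\mp4\eps}\,\ket1$, consider
\[
\rho_\pm=y\bigl(\ketbra{\theta_\pm}{\theta_\pm}\otimes I_d\bigr)\oplus(1-dy),\qquad\cO=\bigl(\operatorname{diag}(1,-1)\otimes I_d\bigr)\oplus0.
\]
The values $\tr(\cO f(\rho_\pm))=\pm8\eps df(y)$ differ by at least $4\eps$, and the fidelity is at least $\sqrt{1-64\eps^2}$. Thus $n=\Omega(1/\eps^2)$.

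It remains to show that $|u(x)-u(y)|=\Omega(1/\sqrt n)$ whenever $x<y$ and $|f(x)-f(y)|>2\eps$. Note that $y-x\le2|u(x)-u(y)|$.

If $y\ge1/4$, the estimator for $\cO=\ketbra00$ distinguishes $\operatorname{diag}(x,1-x)$ from $\operatorname{diag}(y,1-y)$. For these states,
\[
1-\mathrm F=\tfrac12(\sqrt y-\sqrt x)^2+\tfrac12(u(x)-u(y))^2\le9(u(x)-u(y))^2,
\]
and the claim follows.

If $y<1/4$, let $\dim V=\lceil1/(4y)\rceil$, $\rho_0=yI_V\oplus(1-y\dim V)\ketbra ee$ and $\cO=I_V\oplus0$. The value of the functional at $\rho_0+(x-y)Z_v$ does not depend on $v$, and differs from the value at $\rho_0$ by more than $2\eps$. So the estimator yields a $\pm1$-valued test whose means in the two cases differ by at least $2/3$. Lemma~\ref{lem:hide} gives $2/3\le2\sum_{r\ge1}(2\sqrt n\,(y-x))^r$, and hence $y-x\ge1/(8\sqrt n)$.
\end{proof}

\subsection{Local polynomial approximation}

Run the estimator $O(\log(1/\eps))$ times, take the median, and clip it to $[-1,1]$. This uses $N=O(n\log(1/\eps))$ samples, and by Proposition~\ref{prop:W} we may take $N\ge1/\eps^2$. For every $\|\cO\|\le1$, the mean of the output is given by a Hermitian operator $A$ with $\|A\|\le1$ and
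\begin{equation}\label{eq:bias}
|\tr(A\rho^{\otimes N})-\tr(\cO f(\rho))|\le2\eps\qquad\text{for all states }\rho.
\end{equation}
Set
\[
\ell=\frac1{6\sqrt N},\qquad K=\Bigl\lceil\log_{3/2}\frac{20}{\eps\ell}\Bigr\rceil=O(\log N).
\]
Since $\eps$ is small, $\ell\le1/16$.

\begin{proposition}\label{prop:local}
Let $x=\ell$ or $x\in[2\ell,1/8]$. Then $g$ is within $34\eps$ of a polynomial of degree at most $K$ on $[x-\ell,x+\ell]$.
\end{proposition}

\begin{proof}
If $x\ge2\ell$, let $t=x/2$ and $\mathcal I=[x-\ell,x+\ell]$. If $x=\ell$, let $t\in(0,\ell)$ be arbitrary and $\mathcal I=[t,2\ell]$. Let $E$ be the distance on $\mathcal I$ from $g$ to the polynomials of degree at most $K$. It suffices to show $E\le34\eps$. Indeed, when $x=\ell$ the approximants are uniformly bounded on $[\ell,2\ell]$, so a subsequence converges as $t\to0$.

\emph{The states.} Let $d=\lfloor1/(4x)\rfloor$ and $M=\lfloor1/(8t)\rfloor$, so that $1/16\le Mt\le1/8$. For $\mathbf z\in\mathbb R_{\ge0}^M$ with $\sum_iz_i\le1/2$ and a Haar-random unitary $U$, let
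\[
\rho_{U,\mathbf z}=U\bigl(xI_d\oplus\operatorname{diag}(\mathbf z)\bigr)U^\dagger\oplus\Bigl(1-dx-\sum_iz_i\Bigr),\qquad\cO=I_{d+M}\oplus0.
\]
The last eigenvalue is at least $1/4$. Put $\Psi(\mathbf z)=\E_U\tr(A\rho_{U,\mathbf z}^{\otimes N})$. By \eqref{eq:bias},
\begin{equation}\label{eq:Psi}
\Bigl|\Psi(\mathbf z)-df(x)-\sum_if(z_i)\Bigr|\le2\eps\qquad\text{if }\sum_iz_i\le1/2.
\end{equation}
Since $\|\rho^{\otimes N}-\omega^{\otimes N}\|_1\le N\|\rho-\omega\|_1$, the function $\Psi$ is $2N$-Lipschitz in the $\ell_1$-norm. Extend it to $\mathbb R_{\ge0}^M$ by $\min\{1,\inf_{\mathbf z'}(\Psi(\mathbf z')+2N\|\mathbf z-\mathbf z'\|_1)\}$. The extension has the same Lipschitz constant and takes values in $[-1,1]$.

\emph{One coordinate.} Fix all coordinates but one, and let $\psi(z)$ be $\Psi$ as a function of the free coordinate. Call the fixed values \emph{good} if their sum is at most $1/2-x-\ell$. In that case, condition on the eigenvectors belonging to the fixed coordinates. The free eigenvector is then Haar-random in a space of dimension $d+1\ge1/(4x)$ whose other eigenvalues equal $x$. By Lemma~\ref{lem:hide} and averaging, $\psi$ agrees on $[0,x+\ell]$ with a polynomial whose coefficients at $x$ satisfy $|c_r|\le2(2\sqrt N)^r$.

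On the complex circle $|z-x|=3\ell/2$, this polynomial has modulus at most $4$, and $|z|\ge\ell/2$. So the polynomial $\chi(z)=(\psi(z)-\psi(0))/z$ has modulus at most $10/\ell$ there. By Cauchy's estimates, on $\mathcal I$ it differs from its degree-$K$ Taylor polynomial at $x$ by at most
\begin{equation}\label{eq:taylor}
\frac{10}\ell\sum_{r>K}(2/3)^r\le\eps.
\end{equation}

\emph{The priors.} Take $\mu_0,\mu_1$ on $\mathcal I$ from Fact~\ref{fact:tools}(2). Let $\tilde\mu_b$ be the probability measure that equals $(t/z)\,\mu_b(dz)$ on $\mathcal I$ and has its remaining mass at $0$. For every continuous $\phi$,
\begin{equation}\label{eq:tilt}
\int\phi\,d\tilde\mu_b=\phi(0)+t\int\frac{\phi(z)-\phi(0)}z\,\mu_b(dz).
\end{equation}
In particular, $\tilde\mu_b$ has mean $t$, and $\int f\,d\tilde\mu_b=t\int g\,d\mu_b$.

Let $S$ be a sum of at most $M$ independent variables, each with law $\tilde\mu_0$ or $\tilde\mu_1$. Then $\E[S^2]\le1$, and we claim that $\Pr[S>3/8]\le\beta:=e^{-1/(16\ell)}$. If $x\ge2\ell$, each variable is at most $x+\ell\le3t$, so $S\le3/8$ always. If $x=\ell$, the variables lie in $[0,2\ell]$ and $\E[S]\le1/8$. Hence $\E[e^{S/(2\ell)}]\le e^{(e-1)/(16\ell)}$, and Markov's inequality gives the claim. The same bounds show that $M-1$ such variables are good with probability at least $1-\beta$.

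\emph{The hybrid argument.} Change the laws of the coordinates from $\tilde\mu_0$ to $\tilde\mu_1$, one at a time. When the other coordinates are good, \eqref{eq:taylor}, \eqref{eq:tilt} and the matching moments show that the mean of $\Psi$ changes by at most $2t\eps$. Otherwise, it changes by at most $4Nt$, by \eqref{eq:tilt} and the Lipschitz bound. Thus
\[
\Bigl|\int\Psi\,d\tilde\mu_1^{\otimes M}-\int\Psi\,d\tilde\mu_0^{\otimes M}\Bigr|\le Mt\,(2\eps+4N\beta).
\]
On the other hand, \eqref{eq:Psi} gives
\[
\Bigl|\int\Psi\,d\tilde\mu_b^{\otimes M}-df(x)-Mt\int g\,d\mu_b\Bigr|\le2\eps+\E\bigl[(2+S)\mathbf 1_{S>1/2}\bigr]\le2\eps+3\sqrt\beta.
\]
Therefore $2MtE\le4\eps+6\sqrt\beta+Mt(2\eps+4N\beta)$. As $Mt\ge1/16$, we get $E\le33\eps+48\sqrt\beta+2N\beta$. Since $\beta=e^{-3\sqrt N/8}$ and $N\ge1/\eps^2$, this is at most $34\eps$ for small $\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

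\begin{proof}
Let $L=\lfloor1/(8\ell)\rfloor$. For $1\le j\le L$, let $q_j$ be the polynomial given by Proposition~\ref{prop:local} for $x=j\ell$.

One more polynomial covers the rest of $[0,1]$. Write $W=W_{2\eps}(f)$. If $x,y\in[1/16,1]$ and $|u(x)-u(y)|\le1/W$, then
\[
|g(x)-g(y)|\le16\bigl(|f(x)-f(y)|+|x-y|\bigr)=O(\eps).
\]
Since $u(\cos\theta)$ is $1$-Lipschitz in $\theta$, the function $g(\max\{\cos\theta,1/16\})$ has modulus of continuity $O(\eps)$ at scale $1/W$. Jackson's theorem gives a polynomial $q_{L+1}$ of degree at most $\lceil W\rceil=O(\sqrt n)$ with $|q_{L+1}-g|=O(\eps)$ on $[1/16,1]$ and $|q_{L+1}|\le3/2$ on $[-1,1]$.

Set $\delta=\ell/(100K^2)$, $t_1=-\delta$, and $t_j=(j-\frac12)\ell$ for $2\le j\le L+1$. Let $\mathcal I_j=[t_j-\delta,t_{j+1}+\delta]$ for $j\le L$, and $\mathcal I_{L+1}=[t_{L+1}-\delta,1]$. Then
\begin{equation}\label{eq:pieces}
|q_j|\le3/2\ \text{ on }\mathcal I_j,\qquad|q_j-g|=O(\eps)\ \text{ on }\mathcal I_j\cap[0,1].
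\end{equation}
The only part that needs checking is $q_1$ on $[-2\delta,0]$, where Fact~\ref{fact:bernstein} gives $|q_1|\le(1+34\eps)e^{2K\sqrt{\delta/\ell}}\le3/2$. The same fact gives $|q_j|\le2(4/\ell)^K$ on $[-1,1]$ for $j\le L$, and this bound holds for $q_{L+1}$ too.

Let $s$ be the step polynomial with parameters $\delta$ and $\eta=\eps(\ell/4)^{K+1}$. With $q_0=0$, define
\[
p(x)=\sum_{j=1}^{L+1}s(x-t_j)\bigl(q_j(x)-q_{j-1}(x)\bigr).
\]
Fix $x\in[-1,1]$. At most one $j$ has $|x-t_j|<\delta$. Replacing all the other factors $s(x-t_j)$ by $\mathbf 1_{x>t_j}$ changes $p(x)$ by at most $(L+1)\eps\ell\le\eps$. The resulting sum telescopes to a convex combination of at most two values $q_j(x)$. Each of them has $x\in\mathcal I_j$, or else $j=0$ and $x<0$. By \eqref{eq:pieces}, $|p|\le2$ on $[-1,1]$ and $|p-g|\le C\eps$ on $[0,1]$. Hence
\[
D_{C\eps}(f)\le\deg p=O\bigl(\log(1/\eta)/\delta+K+\sqrt n\bigr)=O(\sqrt N\log^4N).
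\]
By Proposition~\ref{prop:W}, $\log(1/\eps)=O(\log n)$, so $N=O(n\log n)$ and $D_{C\eps}(f)^2=O(n\log^9n)$. This gives the second term of the theorem, and Proposition~\ref{prop:W} gives the first.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Real powers and virtual cooling}

By Theorem~\ref{thm:uniform} and Markov's inequality, with probability at least $2/3$,
\[
|\widehat\nu(g)-\tr(\cO\rho g(\rho))|\le12\|g\|_*/\sqrt n\qquad\text{for all }g.
\]
For $\alpha\ge2$, the function $x^{\alpha-1}$ equals $(1-u^2)^{\alpha-1}$ in the variable $u$. The modulus of its derivative, $2(\alpha-1)u(1-u^2)^{\alpha-2}$, is largest at $u^2=1/(2\alpha-3)$, where it is at most $2\sqrt\alpha$. So on a single event of probability at least $2/3$,
\[
|\widehat\nu(x^{\alpha-1})-\tr(\cO\rho^\alpha)|\le24\sqrt{\alpha/n}\qquad\text{for all }\alpha\in\{1\}\cup[2,\infty).
\]
Taking $n=\lceil576k/\eps^2\rceil$ proves the upper bound in Corollary~\ref{cor:apps}(1). The lower bound is the $\Omega(k/\eps^2)$ bound of \cite[Theorem~1.2]{CWYZ25} for the single value $\tr(\cO\rho^k)$.

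The same event covers every $\alpha\in(1,2)$, with error $25n^{-(\alpha-1)/2}$. Indeed, for $t=n^{-1/2}$, the function $\max\{x,t\}^{\alpha-1}$ is within $t^{\alpha-1}$ of $x^{\alpha-1}$ and has $\|\cdot\|_*$-norm at most $2t^{\alpha-2}$.

If $\rho$ is a thermal state at temperature $T$, the expectation of $\cO$ at temperature $T/\alpha$ is $\tr(\cO\rho^\alpha)/\tr(\rho^\alpha)$~\cite{CCL19}. Measuring for $\cO$ and for $I$ thus gives the numerator and the denominator over the whole interval $[T/k,T/2]$ of temperatures, to additive error $\eps$, from $O(k/\eps^2)$ samples.

\subsection{Bounded polynomial filters}

\begin{proof}[Proof of Corollary~\ref{cor:apps}(2)]
For the upper bounds, first suppose that $\max_{[0,1]}|g|=1$, and let $f(x)=xg(x)$. The polynomial $g(1-u^2)$ has degree at most $2k$ and is bounded by $1$ for $u\in[-1,1]$. By Fact~\ref{fact:bernstein}, the derivative of $(1-u^2)g(1-u^2)$ is at most $2k+2$ in modulus. Thus $W_\eps(f)\le(2k+2)/\eps$. If $|g|\le1$ on $[-1,1]$, then $D_\eps(f)\le k$, and so $\Gamma_\eps(f)=O(k^2/\eps^2)$.

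In general, Fact~\ref{fact:bernstein} gives $|g(-y)|\le e^{2k\sqrt y}$ for $y\ge0$. Let $\delta_j=4^j/(100k^2)$ and $\eta_j=\eps e^{-2^j}$. For each $j\ge0$ with $\delta_j<1$, take a shifted step polynomial $s_j$ with values in $[0,1]$ on $[-1,1]$, with $s_j\ge1-\eta_j$ on $[0,1]$ and $s_j\le\eta_j$ on $[-1,-\delta_j]$. Put $p=g\prod_js_j$. On $[0,1]$ we have $|p-g|\le\sum_j\eta_j\le\eps$. On $[-\delta_0,0]$ we have $|p|\le e^{1/5}$, and on $[-\delta_{j+1},-\delta_j]\cap[-1,0]$ we have $|p|\le e^{2^j}\eta_j\le1$. Therefore
\[
D_\eps(f)\le k+\sum_{j\ge0}O\bigl(k^24^{-j}(2^j+\log(1/\eps))\bigr)=O(k^2\log(1/\eps)).
\]
Considering $\eps\ge k^{-2}$ and $\eps<k^{-2}$ separately gives $\Gamma_\eps(f)=O(k^4\log^2k+k^2/\eps^2)$. Theorem~\ref{thm:main} now yields both upper bounds. These estimates and the proof of that theorem use only $|g|\le1$ on $[0,1]$, so the normalization can be dropped.

For the lower bounds, let $\mathsf T_k$ be the Chebyshev polynomial, and take $g(x)=\mathsf T_k(x)$ or $g(x)=\mathsf T_k(2x-1)$. In both cases $f(1)=1$, and there is $y\in[0,1]$ with $u(y)\le3/k$ and $g(y)=-1$. By \eqref{eq:chain}, $W_{C\eps}(f)=\Omega(k/\eps)$. The second choice of $g$ also changes by $2$ between $0$ and $\sin^2(\pi/(2k))$. Any $C\eps$-approximation of it therefore has derivative $\Omega(k^2)$ in modulus somewhere in $[0,1/2]$, and Fact~\ref{fact:bernstein} forces $D_{C\eps}(f)=\Omega(k^2)$. Theorem~\ref{thm:lower} completes the proof.
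\end{proof}

For $g(x)=\mathsf T_k(2x-1)$, the coefficient norm is $\|f\|_1=\mathsf T_k(3)\ge5^k/2$. For this polynomial, the corollary improves exponentially on the bound $O(k\|f\|_1^2/\eps^2)$.

\section{Discussion}\label{sec:disc}

One measurement estimates $\tr(\cO f(\rho))$ with nearly the optimal dimension-free number of samples for every admissible $f$. Several questions remain.

\begin{enumerate}
\item \emph{Logarithmic factors.} Our bounds differ by a constant rescaling of $\eps$ and by a factor $\log^9D$ in the degree term. Is there a refinement of $D_\eps$ that is exact up to constants?
\item \emph{Fixed observables.} Theorem~\ref{thm:lower} concerns the worst observable in unbounded dimension. A given observable, for instance one of low rank, may be easier.
\item \emph{Arbitrary families.} The overhead of simultaneous estimation is $O(\log m)$ in general and constant for the unit ball of $\|\cdot\|_*$. Its exact value for a given family is open.
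\item \emph{Circuits.} We count only samples. It would be useful to have circuits for general functions comparable to those of \cite{SJW25} for integer powers.
\end{enumerate}

\end{document}
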